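# The Compression Penalty of Error Feedback: Tight Generalization Rates Across Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback (EF) allows biased compression at little cost in training loss. We determine its worst-case cost in test loss for DiLoCo on smooth convex losses, up to logarithmic factors. Consider $n$ examples, dimension $d$, contraction parameter $\alpha$, and at least one pass over the data. Without interpolation, the bound of Liang et al. (2026) needs $n^{5/4}/\alpha$ rounds to certify the optimal excess risk $n^{-1/2}$. We prove that $\widetilde O\big((n^{3/4}+\sqrt{n\min\{d,n\}})/\alpha\big)$ rounds suffice for the same algorithm and every contractive compressor. This many rounds are also necessary once each worker makes logarithmically many passes. The dimension-dependent guarantee is stated for a clipped excess risk; clipping can be removed for deterministic compressors when gradients at the optimum are bounded. For a constant number of passes, $O(n^{3/4}/\alpha)$ rounds suffice in every dimension, and the rate $O((MHT)^{-1/2})$ for $M$ workers, $H$ local steps and $T$ rounds no longer requires interpolation. Noise and heterogeneity need to be bounded only at the population minimizer. The proof applies stability to an uncompressed reference run and concentration to the displacement from that run.

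## 1 Introduction

Distributed training saves bandwidth by synchronizing rarely and by sending compressed messages. DiLoCo [2] takes several local steps per round. Error feedback [3, 4] stores what the compressor discards and sends it later. We study their combination, DiLoCo-EF, on a finite training set that is sampled with replacement.

Liang et al. [1] bound the generalization gap of this method through on-average stability. Under interpolation, they obtain excess risk $O((MHT)^{-1/2})$ in a window of horizons. When the optimal loss is positive, their buffer term decays as $T^{-1/4}$ and can dominate the statistical error.

Two standard tools are available for reducing this term, and each loses something. Stability ignores the dimension and charges for every displacement that compression causes. Uniform bounds for approximate empirical minimizers [13] cost $d/n$ however mild the compression is. This exceeds $n^{-1/2}$ as soon as $d\gg\sqrt n$.

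*How many rounds does error feedback need to generalize as well as uncompressed training?*

We couple DiLoCo-EF with minibatch SGD on the same draws. The two runs stay moderately close in distance and much closer in empirical Bregman divergence. Stability handles the minibatch run. It remains to pass the small divergence from the sample to the population. We do this in two ways: by a covering bound whose error scales with the squared distance between the runs, and by using the training examples that were never drawn.

**Table 1:** Size of $\alpha T$ for excess risk $n^{-1/2}$, up to logarithms.

| Result | Regime | $\alpha T$ |
|---|---|---|
| Liang et al. [1, Thm. 4.15] | $HT\le n^2$ | $n^{5/4}$ suffices |
| Theorem 4.6(i), (iii) | all $d$ and $K$ | $n^{3/4}+\sqrt{n\min\{d,n\}}$ suffices |
| Theorem 4.12 | $K\ge\frac12\ln n$ | $n^{3/4}+\sqrt{n\min\{d,n\}}$ is necessary |
| Theorems 4.6(ii) and 4.12 | $K=O(1)$ | $n^{3/4}$ is necessary and sufficient |

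Here $K\ge1$ is the number of passes, $\alpha\le1/2$, and the problem constants, including the optimal loss, are of order one. Necessity refers to the worst case for DiLoCo-EF with admissible stepsizes.

- **Dimension limits the penalty** (Theorem 4.6(i)). The dimension multiplies only the error due to compression and local drift. This gives the optimal risk in the range $\sqrt n\ll d\ll n$ with fewer rounds than either standard tool certifies.
- **Linear speedup holds without interpolation** (Corollary 4.9). When $K\le1$, the population risk obeys the optimization rate of distributed EF in every dimension, although examples are reused.
- **The rates are tight** (Section 4.4). One construction in dimension $d$ matches the dependence on both dimension and data reuse.

## 2 Related work

**Compression and error feedback.** Virtual iterates and buffer-energy estimates come from the convergence theory of EF [4, 5]. Stich [6] separates the effects of noise and heterogeneity, and our optimization bound adapts that argument to local steps. His result needs unbiased gradients of the objective, so it covers population risk only when no example is reused. Thomsen et al. [7] give tight convergence analyses for distributed EF. On generalization, the closest work is [1]. Xu and Huang [8] study a modified feedback rule.

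**Stability and generalization.** Our treatment of the reference run follows the stability analyses of SGD and minibatch SGD [9, 10, 11], together with a second-moment argument as in [12]. Carmon et al. [13] showed that nonnegativity of the Bregman divergence yields a $d/n$ term for empirical minimizers. We use their idea with a moving, data-dependent base point. Treating undrawn examples as test data is the out-of-bag principle [14]. Our lower bound uses Feldman's packing construction [15] and the encoding of past samples in real coordinates [16, 17]. Those works obtain overfitting from nonsmooth losses; in particular, [17] treats sampling with replacement after logarithmically many passes. Here the losses are smooth and the buffer drives the motion.

## 3 Preliminaries

### 3.1 Problem formulation

Worker $m\in[M]$ holds a set $\mathcal S_m$ of $N\ge2$ i.i.d. examples from $\mathcal D_m$, independently of the other workers. Put $n=MN$. For a loss $f(x;\xi)$ on $\mathbb R^d$, let $F_m$ and $F_{\mathcal S_m}$ be its means under $\mathcal D_m$ and over $\mathcal S_m$. Their worker averages are $F$ and $F_{\mathcal S}$.

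### 3.2 Algorithm

**Definition 3.1 ($\alpha$-approximate compressor).** For $\alpha\in(0,1]$, a possibly random map $\mathcal C$ is $\alpha$-approximate if $\mathbb E\|x-\mathcal C(x)\|^2\le(1-\alpha)\|x\|^2$ for all $x$. Each call uses fresh randomness.

We analyze Algorithm 2 of [1] with SGD at both levels. It starts from a fixed $x_0$ and buffers $e_0^{(m)}=0$. In round $t$, worker $m$ sets $x_{t,0}^{(m)}=x_t$ and computes

$$x_{t,h+1}^{(m)}=x_{t,h}^{(m)}-\eta_l\nabla f(x_{t,h}^{(m)};\xi_{t,h}^{(m)}),\qquad 0\le h<H.$$

Each $\xi_{t,h}^{(m)}$ is taken from $\mathcal S_m$ at a fresh uniform index. Let $I$ denote all these indices. With $\Delta_t^{(m)}=x_t-x_{t,H}^{(m)}$ and the message $C_t^{(m)}=\mathcal C(e_t^{(m)}+\Delta_t^{(m)})$, the updates are

$$e_{t+1}^{(m)}=e_t^{(m)}+\Delta_t^{(m)}-C_t^{(m)},\qquad x_{t+1}=x_t-\frac\eta M\sum_mC_t^{(m)}.$$

The output is $\bar x_T=T^{-1}\sum_{t<T}x_t$. Single-node EF-SGD is the case $M=H=\eta=1$. The effective stepsize, the total step, and the number of passes are

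$$\gamma=\eta\eta_lH,\qquad \tau=\gamma T,\qquad K=HT/N.$$

Write $\operatorname{av}$ for the average over $(m,h)$, and put $\overline{\mathbb E}X_t=T^{-1}\sum_{t<T}\mathbb EX_t$. The virtual iterate $\hat x_t=x_t-\frac\eta M\sum_me_t^{(m)}$ obeys the first recursion below. The second defines the reference run, with $y_0=x_0$:

$$\hat x_{t+1}=\hat x_t-\gamma\operatorname{av}\nabla f(x_{t,h}^{(m)};\xi_{t,h}^{(m)}),\qquad y_{t+1}=y_t-\gamma\operatorname{av}\nabla f(y_t;\xi_{t,h}^{(m)}).\tag{1}$$

### 3.3 Risk measures and divergences

For a population minimizer $x^\star$ and a level $Y>0$, define

$$\mathcal E=\mathbb E[F(\bar x_T)-F(x^\star)],\qquad \mathcal E_Y=\mathbb E\min\{F(\bar x_T)-F(x^\star),Y\}.$$

The generalization gap is $\epsilon_{\rm gen}=\mathbb E[F(\bar x_T)-F_{\mathcal S}(\bar x_T)]$. The Bregman divergence of one loss is

$$D_\xi(x,y)=f(x;\xi)-f(y;\xi)-\langle\nabla f(y;\xi),x-y\rangle.$$

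We write $D_m,D_{\mathcal S_m},D,D_{\mathcal S}$ for the divergences of $F_m,F_{\mathcal S_m},F,F_{\mathcal S}$. In particular, $D(x,x^\star)=F(x)-F(x^\star)$. The notation $\lesssim$ hides universal constants.

## 4 Main results

Section 4.1 states the assumptions, and Section 4.2 compares the two runs in (1). Sections 4.3 and 4.4 give the upper and lower bounds. All proofs are in Appendices A–C.

### 4.1 Assumptions

**Assumption 4.1 (Convexity and smoothness).** Every $f(\cdot;\xi)$ is convex with $L$-Lipschitz gradient.

**Assumption 4.2 (Moments at the optimum).** The risk $F$ is finite and has a minimizer $x^\star$. For constants $R>0$ and $\sigma,\zeta\ge0$, we have $\|x_0-x^\star\|\le R$ and

$$\frac1M\sum_m\mathbb E_{\mathcal D_m}\|\nabla f(x^\star;\xi)-\nabla F_m(x^\star)\|^2\le\sigma^2,\qquad\frac1M\sum_m\|\nabla F_m(x^\star)\|^2\le\zeta^2.$$

Positive stepsizes are *admissible* if $\eta_l\le1/(8LH)$ and $\gamma\le\alpha/(32L)$. Throughout, we assume admissible stepsizes, Assumptions 4.1–4.2, and an $\alpha$-approximate compressor.

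*Remark 4.3 (Relation to earlier assumptions).* The uniform variance and heterogeneity bounds of [1] imply our moment bounds, with $\sigma^2$ doubled. Every stepsize pair allowed in [1, Thm. 4.15] is admissible. We do not need nonnegative losses. If the losses are nonnegative and $F(x^\star)=0$, then we may take $\sigma=\zeta=0$. Our $R$ refers to a population minimizer, whereas [1] measures the distance to an empirical one.

The bounds involve a full-precision term $\mathcal B$ and a term $\mathcal P$ for compression and local drift:

$$\mathcal B=\frac{R^2}\tau+\Big(\frac\tau n+\frac\gamma{MH}\Big)\sigma^2,\qquad \mathcal P=\frac{Lc_1\sigma^2}H+Lc_2\Big(\zeta^2+\frac{\sigma^2}N+L\mathcal B\Big),$$

where $c_j=(1-\alpha)\gamma^2/\alpha^j+\eta_l^2H(H-1)$. We also put $\kappa=1+L\tau/n$ and $\nu=\min\{1,d/n\}$.

### 4.2 Stability analysis

Let $P_t=L\|x_t-\hat x_t\|^2+L\operatorname{av}\|x_{t,h}^{(m)}-x_t\|^2$. Theorem A.1 shows that $\overline{\mathbb E}P_t\lesssim\mathcal P$.

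**Proposition 4.4 (Tracking the reference run).** On every sample path and for all $s\le T$,

$$\|\hat x_s-y_s\|^2+2\gamma\sum_{t<s}\operatorname{av}D_{\xi_{t,h}^{(m)}}(\hat x_t,y_t)\le2\gamma\sum_{t<s}P_t.$$

Thus the squared distance between the runs is $O(\tau\mathcal P)$ in expectation, while their average empirical divergence is only $O(\mathcal P)$.

**Proposition 4.5 (Generalization of the reference run).** Let $Z_t$ be the gradient of $D(\cdot,x^\star)-D_{\mathcal S}(\cdot,x^\star)$ at $y_t$. Then

$$\overline{\mathbb E}D(y_t,x^\star)\lesssim\kappa^2\mathcal B,\qquad\overline{\mathbb E}\|Z_t\|^2\lesssim\frac{L(1+L\tau)}n\,\kappa^2\mathcal B.$$

### 4.3 Generalization analysis

**Theorem 4.6 (Generalization of DiLoCo-EF).** For $\Lambda\ge1$, define

$$\mathcal R(\Lambda)=\min\Big\{\Lambda(\mathcal B+\mathcal P),\ \ \kappa^2\mathcal B+\Big(\Lambda+\frac{L^2\tau^2}n\Big)\mathcal P\Big\}.$$

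(i) For every $Y>0$, with $u=2+T^2+Y/\mathcal B$,

$$\mathcal E_Y\lesssim\mathcal R\Big(1+L\tau\,\frac{d\ln u}n\Big).$$

(ii) If $K\le1+\frac34\ln N$, then $\mathcal E\lesssim\mathcal R(e^K)$.

(iii) In all cases, $\mathcal E\lesssim\mathcal R(1+L\tau)$.

If $L\tau\ge1$, then also $|\epsilon_{\rm gen}|\lesssim\mathcal E+\mathcal B+\mathcal P$.

*Remark 4.7 (Comparison with the stability bound).* Part (iii) is the baseline that smoothness alone provides; parts (i) and (ii) are the contribution. Take problem constants of order one, $\alpha\le1/2$, $\eta\ge1$, $K\ge1$ and $1\le\tau\le\sqrt n$. The bounds of [1] then contain the terms $1/\tau+\tau^{3/2}/(\alpha T)$. Theorem 4.6 gives

$$\widetilde O\Big(\frac1\tau+\frac{\tau^2}{(\alpha T)^2}+\frac{\nu\tau^3}{(\alpha T)^2}\Big).$$

Setting $\tau\asymp\sqrt n$ yields the first two rows of Table 1.

*Remark 4.8 (Clipping).* The level $Y$ enters only through a logarithm. Clipping handles rare, very large iterates, which second-moment assumptions permit. Suppose the compressor is deterministic, as Top-$k$ is, and $\|\nabla f(x^\star;\xi)\|\le G_\star$ almost surely. Appendix A shows that the excess risk is then almost surely $O\big((1+L\tau)(R^2/\tau+\tau G_\star^2+G_\star^2/L)\big)$. Taking $Y$ at this level makes (i) a bound on $\mathcal E$.

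**Corollary 4.9 (Linear speedup without interpolation).** Suppose $1/\alpha\le T\le N/H$, and put $\Gamma=\sigma^2/(\alpha H)+\zeta^2/\alpha^2$. Take any $\eta\ge1$ and choose $\eta_l$ so that

$$\gamma=\min\Big\{\frac\alpha{32L},\ \frac R\sigma\sqrt{\frac{MH}T},\ \Big(\frac{R^2}{L\Gamma T}\Big)^{1/3}\Big\},$$

omitting entries with a zero denominator. Then, in every dimension,

$$\mathcal E\lesssim\frac{\sigma R}{\sqrt{MHT}}+\Big(\frac{LR^4\Gamma}{T^2}\Big)^{1/3}+\frac{LR^2}{\alpha T}.$$

*Remark 4.10 (Horizon conditions).* Let $\alpha\le1/2$, with problem constants of order one. The rate $(MHT)^{-1/2}$ in [1] needs interpolation and $T\gtrsim(MH)^3/\alpha^4$. For $T\le N/H$, Corollary 4.9 gives it under the same lower limit without interpolation. If the workers share a distribution, $T\gtrsim M^3H/\alpha^2$ suffices. For $HT\gg N$ this rate is impossible in general, since it falls below $n^{-1/2}$.

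Under interpolation and for any $T\ge1/\alpha$, take $\eta=1$ and $L\tau=\min\{n,(\alpha T)^{2/3}\}/32$. Part (iii) gives $\mathcal E\lesssim LR^2(n^{-1}+(\alpha T)^{-2/3})$. This is $O((MHT)^{-1/2})$ throughout the window of [1].

### 4.4 Lower bounds

**Theorem 4.11 (Lower bound in dimension $d$).** Let $\alpha<1$, $d\ge14$, $\sigma>0$ and $\zeta\ge0$, with $M$ even if $\zeta>0$. Fix admissible stepsizes and $\omega\in(0,1/2]$ with $\omega L\tau\ge2$. Put

$$\mathcal P_0=(1-\alpha)L\gamma^2\Big(\frac{\zeta^2}{\alpha^2}+\mathbf 1\{d\ge4H\}\frac{\sigma^2}{\alpha H}\Big).$$

There are a problem satisfying Assumptions 4.1–4.2 with $x_0=x^\star$, and a deterministic $\alpha$-approximate compressor, such that with probability at least $1/40$,

$$F(\bar x_T)-F(x^\star)\gtrsim\mathcal P_0\max\Big\{\omega^2,\ \min\big\{\omega e^{(1-\omega)K},\ \omega^5L\tau\nu\big\}\Big\}.$$

The next theorem shows that tuning the stepsizes cannot avoid these terms.

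**Theorem 4.12 (Optimally tuned risk).** Let $L=R=\sigma=\zeta=1$, $\alpha\le1/2$, $\alpha T\ge1$, $d\ge14$, and let $M$ be even. Let $\mathcal E^\star$ be the infimum over admissible stepsizes of the supremum of $\mathcal E_1$ over problems and compressors. Put

$$n_0=M\min\{N,HT\},\qquad r_1=(\alpha T)^{-2/3},\qquad r_2=\min\Big\{\frac{e^{K/3}}{(\alpha T)^{2/3}},\ \frac{\nu^{1/4}}{\sqrt{\alpha T}}\Big\}.$$

Then

$$\frac1{\sqrt{n_0}}+r_1+\frac{r_2}{\ln^2(2T)}\ \lesssim\ \mathcal E^\star\ \lesssim\ \frac1{\sqrt{n_0}}+r_1+r_2\ln(2T).$$

*Remark 4.13 (Round complexity).* For $K\ge1$, and up to logarithms, risk $n^{-1/2}$ is attainable exactly when

$$\alpha T\gtrsim n^{3/4}+\min\big\{e^{K/2}n^{3/4},\ \sqrt{n\min\{d,n\}}\big\}.$$

The term $n^{3/4}$ is present even in constant dimension. A larger requirement arises only if $d\gg\sqrt n$ and the data are reused many times.

## 5 Conclusion

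We characterized the worst-case excess risk of DiLoCo-EF in terms of dimension, data reuse and compression, and removed interpolation from its linear-speedup guarantee. The characterization concerns admissible constant stepsizes and leaves logarithmic gaps. The lower bound uses a compressor designed for the purpose, so particular compressors may do better. Non-convex losses and adaptive inner optimizers are not covered.

## A Supplementary theoretical results

We use three standard facts about a convex $L$-smooth loss. They also hold for averages of such losses:

$$\tfrac1{2L}\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le D_\xi(x,y)\le\tfrac L2\|x-y\|^2,\tag{2}$$

$$D_\xi(x,y)\le2D_\xi(x',y)+L\|x-x'\|^2,\tag{3}$$

$$\langle\nabla f(z;\xi)-\nabla f(y;\xi),x-y\rangle\ge D_\xi(x,y)+\tfrac1{2L}\|\nabla f(z;\xi)-\nabla f(y;\xi)\|^2-\tfrac L2\|x-z\|^2.\tag{4}$$

Inequality (3) follows from smoothness of $D_\xi(\cdot,y)$, (2), and Young's inequality. The left side of (4) equals $D_\xi(x,y)+D_\xi(y,z)-D_\xi(x,z)$, so (4) follows from (2).

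**Theorem A.1 (Optimization of DiLoCo-EF).** We have

$$\overline{\mathbb E}P_t\lesssim\mathcal P,\qquad\max_{t\le T}\mathbb E\|\hat x_t-x^\star\|^2\lesssim\tau(\mathcal B+\mathcal P),\qquad\overline{\mathbb E}D_{\mathcal S}(\hat x_t,x^\star)\lesssim\mathcal B+\mathcal P.$$

The last two bounds hold for $y_t$ with $\mathcal P$ omitted. The first two hold conditionally on any value of $I$, with an extra factor $N$.

*Proof.* Write the gradient used at step $(t,m,h)$ as $\mu+\varepsilon+q$, where

$$q=\nabla f(x_{t,h}^{(m)};\xi_{t,h}^{(m)})-\nabla f(x^\star;\xi_{t,h}^{(m)}).$$

We treat two cases together.

- For the unconditional bounds, take $\mu=\nabla F_{\mathcal S_m}(x^\star)$ and $N_0=N$. Given the data and earlier rounds, the $\varepsilon$ of round $t$ are independent and centered.
- For the conditional bounds, fix $I$ and take $\mu=\nabla f(x^\star;\xi_{t,h}^{(m)})$, $\varepsilon=0$ and $N_0=1$.

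The workers are independent and $\nabla F(x^\star)=0$. Hence, in both cases,

$$\mathbb E\operatorname{av}\|\mu\|^2\le\zeta^2+\frac{\sigma^2}{N_0},\qquad\mathbb E\|\operatorname{av}\mu\|^2\le\frac{\sigma^2}{MN_0},\qquad\mathbb E\operatorname{av}\|\varepsilon\|^2\le\sigma^2.$$

Let $\mathcal B'$ and $\mathcal P'$ be $\mathcal B$ and $\mathcal P$ with $N$ replaced by $N_0$, including in $n=MN$. Put

$$G_t=\operatorname{av}\|q\|^2,\qquad Q_t=\operatorname{av}D_{\xi_{t,h}^{(m)}}(\hat x_t,x^\star),\qquad X=\max_{t\le T}\mathbb E\|\hat x_t-x^\star\|^2.$$

All iterates are square-integrable by induction, so $X<\infty$.

*Descent.* Expand $\|\hat x_{t+1}-x^\star\|^2$ using (1). By (4),

$$\operatorname{av}\langle q,\hat x_t-x^\star\rangle\ge Q_t+\frac{G_t}{2L}-P_t.$$

The term linear in $\varepsilon$ has mean zero. By Young's inequality, the term linear in $\mu$ has mean at most $X/(2T)+2\gamma\tau\sigma^2/(MN_0)$. The quadratic term has mean at most

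$$2\gamma^2\Big(\mathbb EG_t+\frac{\sigma^2}{MN_0}+\frac{\sigma^2}{MH}\Big).$$

Since $2\gamma\le1/(2L)$, summing over $t<s$ gives

$$\mathbb E\|\hat x_s-x^\star\|^2+\sum_{t<s}\mathbb E\Big[2\gamma Q_t+\frac\gamma{2L}G_t\Big]\le\frac X2+4\tau\mathcal B'+2\tau\overline{\mathbb E}P_t.$$

Maximizing over $s$ and then taking $s=T$, we obtain

$$X\le8\tau\mathcal B'+4\tau\overline{\mathbb E}P_t,\qquad\overline{\mathbb E}Q_t\le4\mathcal B'+2\overline{\mathbb E}P_t,\qquad\overline{\mathbb E}G_t\le16L\mathcal B'+8L\overline{\mathbb E}P_t.\tag{5}$$

*Buffers and drift.* Put $E_t=\eta^2M^{-1}\sum_m\mathbb E\|e_t^{(m)}\|^2$ and $J_t=\zeta^2+\sigma^2/N_0+\mathbb EG_t$. In the compressor input, group the $\varepsilon$ terms with the buffer, to which they are orthogonal in expectation. Contractivity and Young's inequality with parameter $\alpha/2$ give

$$E_{t+1}\le(1-\alpha)\Big[\Big(1+\frac\alpha2\Big)\Big(E_t+\frac{\gamma^2\sigma^2}H\Big)+\frac{6\gamma^2}\alpha J_t\Big].$$

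Use $E_0=0$ and $(1-\alpha)(1+\alpha/2)\le1-\alpha/2$. With $\bar J=T^{-1}\sum_{t<T}J_t$,

$$\overline{\mathbb E}\|x_t-\hat x_t\|^2\le\frac1T\sum_{t<T}E_t\le(1-\alpha)\gamma^2\Big(\frac{3\sigma^2}{\alpha H}+\frac{12\bar J}{\alpha^2}\Big).$$

A local iterate differs from $x_t$ by at most $H-1$ steps. Splitting these steps into their three parts gives

$$\mathbb E\operatorname{av}\|x_{t,h}^{(m)}-x_t\|^2\le3\eta_l^2H(H-1)\Big(\frac{\sigma^2}H+J_t\Big).$$

Add the last two estimates, multiply by $L$, and insert (5). The coefficient of $\overline{\mathbb E}P_t$ on the right is at most $8(12/32^2+3/8^2)=15/32$. Absorbing it gives $\overline{\mathbb E}P_t\lesssim\mathcal P'$.

In the unconditional case, $\mathbb EQ_t=\mathbb ED_{\mathcal S}(\hat x_t,x^\star)$, and (5) proves the claims. In the conditional case, use $\mathcal B'\le N\mathcal B$ and $\mathcal P'\le N\mathcal P$. For $y_t$, the descent argument applies with $P_t=0$. ∎

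In the setting of Remark 4.8, the same computation holds on each sample path, with $\varepsilon=0$ and both bounds on $\mu$ replaced by $G_\star^2$. It bounds $T^{-1}\sum_tP_t$ and $\max_t\|\hat x_t-x^\star\|^2/\tau$ by $O(R^2/\tau+\tau G_\star^2+G_\star^2/L)$. Convexity and (2) then give the bound stated there.

## B Technical lemmas

**Lemma B.1 (Divergences in dimension $d$).** Fix $\varrho>0$ and $u\ge2$. With probability at least $1-1/u$, all $x,y$ within distance $\varrho$ of $x^\star$ satisfy

$$D(x,y)\le2D_{\mathcal S}(x,y)+\frac{9d\ln u}nL\|x-y\|^2+\frac{19L\varrho^2}{u^2}.$$

*Proof.* By (2), we may assume $9d\ln u\le n/2$. For fixed $x\ne y$, the $n$ variables $X_i=2D_{\xi_i}(x,y)/(L\|x-y\|^2)$ are independent and lie in $[0,1]$. Since $e^{-X_i}\le1-X_i/2$, we have $\mathbb Ee^{-X_i}\le e^{-\mathbb EX_i/2}$. Markov's inequality gives

$$\Pr\Big[D(x,y)>2D_{\mathcal S}(x,y)+\frac\lambda nL\|x-y\|^2\Big]\le e^{-\lambda}.$$

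Take an $\epsilon$-net of the ball with $\epsilon=\varrho/u^2$ and at most $(3u^2)^d$ points. Apply a union bound over pairs, with $\lambda=9d\ln u\ge2d\ln(3u^2)+\ln u$.

Moving $x$ to the net changes each $D_\xi(x,y)$ by at most $2L\varrho\epsilon$. Moving $y$ to a net point $y'$ changes it by at most $3L\varrho\epsilon$, because

$$D_\xi(x,y)-D_\xi(x,y')=D_\xi(y',y)+\langle\nabla f(y';\xi)-\nabla f(y;\xi),x-y'\rangle.$$

The squared distance changes by at most $8\varrho\epsilon$. The total error is at most $(5+10+4)L\varrho\epsilon$. ∎

**Lemma B.2 (Undrawn examples).** Let $x,y$ be functions of $I$, the compression randomness, and the examples drawn during the run. Suppose $\mathbb E[\|x-y\|^2\mid I]\le V$ almost surely for a constant $V$. With $p=(1-1/N)^{HT}$,

$$\mathbb ED(x,y)\le\frac2p\,\mathbb ED_{\mathcal S}(x,y)+LVe^{-Np/8}.$$

*Proof.* Let $U_m$ count the indices that worker $m$ never draws. Given $I$, the corresponding examples have law $\mathcal D_m$ and are independent of $(x,y)$. The other examples have nonnegative divergence, so

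$$\mathbb E[D_{\mathcal S_m}(x,y)\mid I]\ge\frac{U_m}N\,\mathbb E[D_m(x,y)\mid I].$$

Use this inequality when $U_m\ge Np/2$, and use (2) otherwise. The empty-bin indicators of independent throws are negatively associated, so their sum obeys the Chernoff bound [18]. Since $\mathbb EU_m=Np$, this gives $\Pr[U_m<Np/2]\le e^{-Np/8}$. Average over $m$. ∎

## C Proofs of the main results

### C.1 Proof of Proposition 4.4

Put $r=\nabla f(x_{t,h}^{(m)};\xi_{t,h}^{(m)})-\nabla f(y_t;\xi_{t,h}^{(m)})$. By (1), (4) and Jensen's inequality,

$$\|\hat x_{t+1}-y_{t+1}\|^2\le\|\hat x_t-y_t\|^2-2\gamma\operatorname{av}D_{\xi_{t,h}^{(m)}}(\hat x_t,y_t)+2\gamma P_t-\Big(\frac\gamma L-\gamma^2\Big)\operatorname{av}\|r\|^2.$$

Drop the last term and sum over $t<s$. ∎

### C.2 Proof of Proposition 4.5

Index the $n$ examples by $i$, and let $m(i)$ be the worker holding $\xi_i$. Let $y_t^{(i)}$ be the reference run with the same $I$ and with $\xi_i$ replaced by an independent copy $\xi_i'$. Put $s_{t,i}^2=\mathbb E\|y_t-y_t^{(i)}\|^2$ and $s_t^2=n^{-1}\sum_is_{t,i}^2$.

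*Stability.* Let $k_r$ count the draws of position $i$ in round $r$, and put $w_r=\|\nabla f(y_r;\xi_i)-\nabla f(y_r^{(i)};\xi_i')\|$. The gradient step on the shared examples is nonexpansive, so

$$\|y_t-y_t^{(i)}\|\le\frac\gamma{MH}\sum_{r<T}k_rw_r.$$

The count $k_r$ is independent of the data and earlier rounds. Its mean is $H/N$ and its variance is at most $H/N$. Separating the mean from the martingale part gives

$$s_{t,i}^2\le\frac{2\gamma^2}{M^2H^2}\Big(\frac{H^2T^2}{N^2}+\frac{HT}N\Big)\overline{\mathbb E}w_r^2=\frac{2\tau}n\Big(\frac\tau n+\frac\gamma{MH}\Big)\overline{\mathbb E}w_r^2.$$

Compare both gradients in $w_r$ with their values at $x^\star$. By (2) and symmetry, the average of $\overline{\mathbb E}w_r^2$ over $i$ is at most $6\sigma^2+12L\overline{\mathbb E}D_{\mathcal S}(y_r,x^\star)$. Theorem A.1 now yields

$$s_t^2\lesssim\kappa\tau\mathcal B/n.\tag{6}$$

By independence and (3),

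$$\mathbb ED(y_t,x^\star)=\frac1n\sum_i\mathbb ED_{\xi_i}(y_t^{(i)},x^\star)\le2\,\mathbb ED_{\mathcal S}(y_t,x^\star)+Ls_t^2.$$

Averaging over $t$ proves the first claim.

*Gradients.* Let $\varphi_i$ be the gradient of $D_{\xi_i}(\cdot,x^\star)-D_{m(i)}(\cdot,x^\star)$. It is $2L$-Lipschitz, and $Z_t=-n^{-1}\sum_i\varphi_i(y_t)$. Put $\psi_i=\mathbb E_{\xi_i'}\varphi_i(y_t^{(i)})$. Then

$$\mathbb E\|\varphi_i(y_t)-\psi_i\|^2\le4L^2s_{t,i}^2,\qquad\mathbb E\|\psi_i\|^2\le2L\,\mathbb ED_{m(i)}(y_t,x^\star).$$

Let $\mathbb E_i$ integrate out $\xi_i$. These operators are commuting orthogonal projections, and $\mathbb E_i\psi_i=0$. For $i\ne j$, it follows that

$$\mathbb E\langle\psi_i,\psi_j\rangle=\mathbb E\langle\psi_i-\mathbb E_j\psi_i,\ \psi_j-\mathbb E_i\psi_j\rangle\le4L^2s_{t,i}s_{t,j}.$$

The last step holds because resampling $\xi_j$ changes $y_t^{(i)}$ by $s_{t,j}$ in root mean square. Summing gives

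$$\mathbb E\|Z_t\|^2\lesssim\frac Ln\,\mathbb ED(y_t,x^\star)+L^2s_t^2.$$

The first claim and (6) finish the proof. ∎

### C.3 Proof of Theorem 4.6

Consider two comparisons: $w_t=x^\star$ with $\mathcal Q=\mathcal B+\mathcal P$, and $w_t=y_t$ with $\mathcal Q=\mathcal P$. For both, Theorem A.1 and Proposition 4.4 give

$$\overline{\mathbb E}D_{\mathcal S}(\hat x_t,w_t)\lesssim\mathcal Q,\qquad\mathbb E\|\hat x_t-w_t\|^2\lesssim\tau\mathcal Q,\qquad\mathbb E[\|\hat x_t-w_t\|^2\mid I]\lesssim N\tau\mathcal Q.\tag{7}$$

For each part of the theorem, with its value of $\Lambda$, we find an event $\mathcal G$ such that

$$\overline{\mathbb E}[\mathbf 1_{\mathcal G}D(\hat x_t,w_t)]\lesssim\Lambda\mathcal Q+\mathcal B+\mathcal P.\tag{8}$$

*Part (i).* Apply Lemma B.1 with $\varrho^2=uT\tau(\mathcal B+\mathcal P)$. Let $\mathcal G$ be the event that its conclusion holds and that all $\hat x_t,y_t$ with $t<T$ lie in the ball. Theorem A.1, Markov's inequality and a union bound give $\Pr[\mathcal G^c]\lesssim1/u$. Hence $\mathcal G^c$ contributes $O(Y/u)=O(\mathcal B)$ to $\mathcal E_Y$. Since $L\tau\le T$ and $u\ge T^2$, we have $L\varrho^2/u^2\le\mathcal B+\mathcal P$. Now (7) gives (8).

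*Part (ii).* Take the sure event. Lemma B.2 and (7) bound the left side of (8) by a constant times

$$\big(p^{-1}+NL\tau e^{-Np/8}\big)\mathcal Q.$$

The condition on $K$ gives $p\ge e^{-K-K/(N-1)}\ge e^{-K-2}$. It also gives $Np\ge e^{-3}N^{1/4}$ and $L\tau\le KN\le N^2$. The second term in the parentheses is therefore bounded by a universal constant.

*Part (iii).* Take the sure event and use (2) and (7).

*Excess risk.* Convexity and (3) give

$$F(\bar x_T)-F(x^\star)\le\frac1T\sum_{t<T}\big(2D(\hat x_t,x^\star)+P_t\big).\tag{9}$$

With $w_t=x^\star$, (8) proves the first entry of $\mathcal R(\Lambda)$. For the second entry, expand $D(\cdot,x^\star)$ and $D_{\mathcal S}(\cdot,x^\star)$ around $y_t$ and subtract. Dropping two nonpositive terms gives

$$D(\hat x_t,x^\star)\le D_{\mathcal S}(\hat x_t,x^\star)+D(y_t,x^\star)+\langle Z_t,\hat x_t-y_t\rangle+D(\hat x_t,y_t).$$

Theorem A.1 bounds the first term, Proposition 4.5 the second, and (8) the fourth on $\mathcal G$. For the third, Cauchy–Schwarz gives

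$$\overline{\mathbb E}\,\|Z_t\|\|\hat x_t-y_t\|\lesssim\sqrt{\kappa^2\mathcal B\cdot\frac{L\tau(1+L\tau)}n\mathcal P}\lesssim\kappa^2\mathcal B+\Big(1+\frac{L^2\tau^2}n\Big)\mathcal P.$$

Substituting in (9) proves the second entry.

*Generalization gap.* Since $\mathbb EF_{\mathcal S}(x^\star)=F(x^\star)$,

$$\epsilon_{\rm gen}=\mathcal E-\mathbb ED_{\mathcal S}(\bar x_T,x^\star)-\mathbb E\langle\nabla F_{\mathcal S}(x^\star),\bar x_T-x^\star\rangle.$$

The empirical version of (9) bounds the middle term by $O(\mathcal B+\mathcal P)$. If $L\tau\ge1$, Theorem A.1 gives $\mathbb E\|\bar x_T-x^\star\|^2\lesssim\tau(\mathcal B+\mathcal P)$. Also, $\mathbb E\|\nabla F_{\mathcal S}(x^\star)\|^2\le\sigma^2/n\le\mathcal B/\tau$. Cauchy–Schwarz bounds the last term by $O(\mathcal B+\mathcal P)$. ∎

### C.4 Proof of Corollary 4.9

Since $\eta\ge1$, the stepsizes are admissible and $c_j\le2\gamma^2/\alpha^j$. The horizon conditions give $\tau/n\le\gamma/(MH)$ and $\alpha N\ge H$. Hence $\mathcal P\lesssim L\gamma^2\Gamma+\mathcal B$. As $K\le1$, Theorem 4.6(ii) yields

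$$\mathcal E\lesssim\frac{R^2}{\gamma T}+\frac{\gamma\sigma^2}{MH}+L\gamma^2\Gamma.$$

Substitute the stated $\gamma$. ∎

### C.5 Proof of Theorem 4.11

The compressor first records the examples and accumulates buffer energy. It then selects a direction on which the recorded examples have zero loss. An oscillating buffer moves the model along that direction.

By rescaling the loss and $\eta_l$, assume $L=1$. We may also assume $\mathcal P_0>0$.

**Parameters.** Put $W=\lfloor\omega T\rfloor-1$ and $t_0=T-W$. Admissibility gives $\omega T\ge64/\alpha$, so

$$t_0-1\ge(1-\omega)T\ge64/\alpha,\qquad W-1\ge0.95\,\omega T.$$

Let $\sigma_0=\sigma\mathbf 1\{d\ge4H\}$, $g_1=\eta_lH\zeta$ and $g_2^2=\eta_l^2H\sigma_0^2/2$. Define the increasing sequence

$$\rho_0=0,\qquad\rho_{t+1}^2=(1-\alpha)\big[(\rho_t+g_1/2)^2+g_2^2/4\big].$$

Set $\rho=\rho_{t_0}$ and $s=\eta\rho/9$. Unrolling the recursion gives

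$$\rho\ge\frac{g_1}2\sum_{i=1}^{t_0}(1-\alpha)^{i/2},\qquad\rho^2\ge\frac{g_2^2}4\sum_{i=1}^{t_0}(1-\alpha)^i.$$

Since $t_0\ge64/\alpha$, we obtain $s^2\gtrsim\mathcal P_0$. Put $\theta=(\omega\tau)^{-1/2}$ and $B=s/\theta$, and note that $\theta^2\le1/2$.

Let $k=\lfloor(d-8)/6\rfloor\asymp d$. By Hoeffding's inequality and greedy selection, there is an ordered set $\mathcal V\subseteq\{\pm k^{-1/2}\}^k$ with pairwise inner products at most $\omega/12$ and $|\mathcal V|\ge e^{k\omega^2/288}$. Define

$$q=\min\Big\{\frac12,\frac{k\omega^2}{576n}\Big\},\qquad\pi=2qe^{-(1-\omega)K},\qquad\lambda=\frac{\theta s}{2\pi}.$$

**Loss.** An example is a triple $(A,j,\chi)$. The set $A$ contains each element of $\mathcal V$ independently with probability $q$. The label $j$ is independent and uniform on $[2H]$. At worker $m$, the sign is $\chi_m=(-1)^m$ if $\zeta>0$ and $\chi_m=1$ otherwise. Choose positive tags $(\ell_A)_{A\subseteq\mathcal V}$ that are linearly independent over $\mathbb Q$. They can be arbitrarily small.

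The model has blocks $a\in\mathbb R^{[k]\times\{\pm1\}}$, $b\in\mathbb R^k$, $z\in\mathbb R^4$ and $w\in\mathbb R^{2H}$. We omit $w$ if $d<4H$, and pad to dimension $d$ with unused coordinates.

For $c>0$, let $\phi_c(y)=\int_0^y\min\{r_+/4,c\}\,dr$. This function is convex, nonnegative and $1/4$-smooth. It vanishes for $y\le0$ and has slope $c$ for $y\ge4c$. For $y\ge0$, it is at least $\min\{y^2/8,cy/2\}$. Put

$$\mathcal K_A=\{b:\langle v,b\rangle\le\omega B/10\ \text{ for all }v\in A\},$$

$$\Psi(a,b)=\sum_{i=1}^k\ \sum_{\iota,\iota'\in\{\pm1\}}\phi_{s/\sqrt k}\Big(\iota'a_{i,\iota}-\iota\theta b_i-\frac{2s}{\sqrt k}\Big).$$

The loss is

$$f=\sigma_0\Big(w_j-\frac1{2H}\sum_lw_l\Big)+\chi\zeta z_1+(\ell_A-\mathbb E\ell_A)z_2+\frac{z_3^2}2+\Psi(a,b)+\phi_\lambda\big(\operatorname{dist}(b,\mathcal K_A)\big).$$

The last term is a Moreau envelope of $\lambda\operatorname{dist}(\cdot,\mathcal K_A)$, so it is convex and $1/4$-smooth. The curvature of $\Psi$ is bounded by the quadratic form $\frac12\|a\|^2+\theta^2\|b\|^2$. Hence $f$ is convex and $1$-smooth.

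The linear terms cancel in $F$, so $F\ge0=F(0)$. Take $x_0=x^\star=0$. The heterogeneity there is $\zeta^2$. The variance is $\sigma_0^2(1-1/(2H))+\operatorname{Var}\ell_A$, which is at most $\sigma^2$ for small tags.

**Compressor.** We prescribe the residual as a function of the input, on the finitely many inputs that can occur. On all other inputs, $\mathcal C$ is the identity.

The loss ignores $z_4$, so this coordinate of the input equals that of the previous residual. We use it to store a finite state, coded by distinct small numbers, with $0$ for the initial state. The state contains the round number. The $z_2$ coordinate of the input reveals the sets $A$ drawn in the current round, by independence of the tags. The sign of its $z_1$ coordinate reveals $\chi_m$, where zero counts as positive.

During rounds $0,\dots,t_0-2$, worker $m$ stores the union $V_m$ of the sets it draws. It writes $\ell_{V_m}$ in the $z_3$ coordinate of $e_{t_0-1}^{(m)}$. In round $t_0-1$, the $z_3$ coordinate of its input is therefore

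$$\ell_{V_m}+\big(1-(1-\eta_l)^H\big)\frac\eta M\sum_{m'}\ell_{V_{m'}}.$$

Together with the stored $V_m$, this number determines $V=\bigcup_{m'}V_{m'}$. Every worker stores the first $v\in\mathcal V\setminus V$, or the first element of $\mathcal V$ if there is none.

Let $\mathbf a_v$ be the unit vector with entries $k^{-1/2}$ at the coordinates $a_{i,\operatorname{sgn}v_i}$. Let $\mathbf z$ be the unit vector of $z_1$. Apart from the small entries just described, the residuals are

$$e_t^{(m)}=\begin{cases}\sqrt2\,\rho_t\chi_m\mathbf z,&t<t_0,\\ \rho\big(\chi_m\mathbf z+(-1)^{t-t_0}\mathbf a_v\big),&t\ge t_0.\end{cases}\tag{10}$$

We verify contractivity after computing the trajectory.

**Trajectory.** Before round $t_0$, the blocks $a,b$ and their gradients vanish. We claim that every local iterate in a round $t_0\le t<T$ satisfies

$$a=(-1)^{t-t_0}c\,\mathbf a_v\ \text{ with }c\ge8s,\qquad b=\beta v\ \text{ with }0\le\beta\le\tfrac{17}{16}B.\tag{11}$$

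At such a point, $\theta\beta\le2s$. For each $i$, one term of $\Psi$ has argument at least $4s/\sqrt k$, and the other three have nonpositive arguments. Moreover, $\langle v',b\rangle\le\omega B/10$ for every $v'\ne v$ in $\mathcal V$. The gradients are thus

$$\nabla_af=(-1)^{t-t_0}s\,\mathbf a_v,\qquad\nabla_bf=\big[-\theta s+\mathbf 1\{v\in A\}\,\phi_\lambda'(\beta-\omega B/10)\big]v.\tag{12}$$

We prove (11) by induction over rounds and local steps. By (12), the virtual $a$ block alternates between $0$ and $-\gamma s\,\mathbf a_v$. The buffer adds $(-1)^{t-t_0}9s\,\mathbf a_v$, and local steps move the block by at most $s/8$. Hence $c\ge8s$.

The $b$ block has no buffer. Write $\beta_t$ for its coefficient at the server. Since $0\le\phi_\lambda'(\beta-\omega B/10)\le\beta/4$, the local coefficients stay in $[0,\beta_t+\theta s/8]$. It follows that

$$(1-\gamma/4)\beta_t+\tfrac{31}{32}\gamma\theta s\le\beta_{t+1}\le\beta_t+\gamma\theta s.$$

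Therefore $0\le\beta_t\le\gamma W\theta s\le B$. As $\theta s/8\le B/16$, this proves (11).

**Contractivity.** The $z_1$ and $a$ parts of $\Delta_t^{(m)}$ point in the same directions as those of the buffer. The $z_1$ part has length $g_1$. If $h_j$ counts the draws of label $j$ in the round, the $w$ part has squared norm

$$\eta_l^2\sigma_0^2\Big(\sum_jh_j^2-\frac H2\Big)\ge g_2^2.$$

With $r=\rho_{\min\{t,t_0\}}$, the input thus has squared norm at least $2r^2+2rg_1+g_1^2+g_2^2$. The next residual in (10) has squared norm at most

$$(1-\alpha)\big(2r^2+2rg_1+g_1^2/2+g_2^2/2\big).$$

The positive slack $(1-\alpha)(g_1^2+g_2^2)/2$ covers the entries in $z_3$ and $z_4$, once the tags and state codes are small enough. So $\mathcal C$ is $\alpha$-approximate.

**Risk.** Let $\mathcal G=\{V\ne\mathcal V\}$. Each element of $\mathcal V$ independently avoids all $n$ training sets $A$ with probability $(1-q)^n\ge e^{-2qn}\ge1/|\mathcal V|$. Hence $\Pr[\mathcal G]\ge1/2$.

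On $\mathcal G$, a draw in a round $t\ge t_0$ can have $v\in A$ only if its index was not drawn before round $t_0-1$. That has probability at most $e^{-(1-\omega)K}$. Given $I$, such an example is independent of $(\mathcal G,v)$. Therefore $\Pr[v\in A\mid\mathcal G]\le\pi$.

By (12) and $\phi_\lambda'\le\lambda$, each round increases $\mathbb E[\beta_t\mid\mathcal G]$ by at least $\gamma\theta s/2$. The $b$ block of the output is $\bar\beta v$, where $0\le\bar\beta\le\omega B$ and

$$\mathbb E[\bar\beta\mid\mathcal G]\ge\frac{\gamma\theta s\,W(W-1)}{4T}\ge\frac{\omega B}5.$$

Thus $\bar\beta\ge3\omega B/20$ with conditional probability at least $1/20$, and with probability at least $1/40$ overall. On this event,

$$F(\bar x_T)\ge q\,\phi_\lambda(\omega B/20)\gtrsim s^2\min\{q\omega^3\tau,\ q\omega/\pi\}.\tag{13}$$

Since $q\gtrsim\omega^2\nu$ and $q/\pi=e^{(1-\omega)K}/2$, this gives the second entry of the maximum in the theorem.

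For the first entry, repeat the construction with $q=\pi=1$ and take $\mathcal G$ to be the sure event. The bound $\Pr[v\in A\mid\mathcal G]\le\pi$ is then trivial, and (13) gives $F(\bar x_T)\gtrsim\omega^2s^2$. Choose whichever instance has the larger bound. ∎

### C.6 Proof of Theorem 4.12

Write $\Theta=\alpha T$ and $r=\max\{r_1,r_2\}\le1$.

*Upper bound.* Take $\eta=1$ and $\tau=\min\{\sqrt{n_0},1/r\}/32$. These stepsizes are admissible because $1/r\le\Theta$. They give

$$\kappa\le2,\qquad\tau^2\le n,\qquad\mathcal B\lesssim n_0^{-1/2}+r,\qquad\mathcal P\lesssim\tau^2/\Theta^2\le r.$$

Suppose the first entry attains the minimum in $r_2$. Then $e^K\le\sqrt\Theta\le\sqrt{KN}$. Since $\ln K\le K/e$, this implies $K\le\frac34\ln N$. Theorem 4.6(ii) applies, and $e^K\mathcal P\lesssim r_2^3/r^2\le r_2$.

Otherwise, $\tau\nu\mathcal P\lesssim r_2^4/r^3\le r_2$. If $d<n$, apply Theorem 4.6(i) with $Y=1$, for which $\ln u\lesssim\ln(2T)$. If $d\ge n$, apply Theorem 4.6(iii).

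*Lower bound.* Fix any admissible stepsizes. We first give two standard examples on a single coordinate, both with the identity compressor.

Take $f(x;\xi)=\mu x^2/2-\xi x$ with $\xi\sim\mathcal N(\pm\mu,1)$, $\mu=1/(2\sqrt{n_0})$ and $x_0=0$. The minimizers are $\pm1$. Given $I$, the output depends on at most $n_0$ examples, whose two laws have KL divergence at most $1/2$. By Pinsker's inequality, under one of the laws the output fails to have the correct sign with probability at least $1/4$. Hence $\mathcal E_1\gtrsim n_0^{-1/2}$.

Next take $f(x)=\mu x^2/2$ with $\mu=\min\{1,1/(2\tau)\}$ and $x_0=1$. Each round multiplies $x_t$ by at least $1-\gamma\mu$, so $\bar x_T\ge1/2$. Hence

$$\mathcal E_1\gtrsim\min\{1,1/\tau\}.\tag{14}$$

In Theorem 4.11 we now have $\mathcal P_0\ge\tau^2/(2\Theta^2)$. Its conclusion holds with constant probability, so it also bounds the clipped risk from below.

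If $\tau\le4/r_1$, then (14) gives $\mathcal E_1\gtrsim r_1$. Otherwise, Theorem 4.11 with $\omega=1/2$ gives the same bound, because $\tau^2/\Theta^2\ge r_1$.

Finally, put $\ell=2+\min\{K,\ln\Theta\}\lesssim\ln(2T)$. If $\tau\le\ell^2/r_2$, then (14) gives $\mathcal E_1\gtrsim r_2/\ell^2$. Otherwise take $\omega=1/\ell$. Then $\omega\tau\ge2$ and $e^{(1-\omega)K}\ge\min\{e^K,\Theta\}/e$. With probability at least $1/40$, Theorem 4.11 gives excess risk at least a constant times

$$\frac1{r_2^2\Theta^2}\min\Big\{e^K,\ \Theta,\ \frac\nu{r_2}\Big\}\ge r_2.$$

The last step uses $r_2^3\le e^K/\Theta^2$, $r_2^3\le1/\Theta$ and $r_2^4\le\nu/\Theta^2$. The supremum over problems dominates each of the three lower bounds, and hence one third of their sum. ∎
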